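# Recovery Thresholds of Finite Geometry Measurement Matrices after Column Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Liu, Jiang and Zheng built binary measurement matrices from finite geometries and removed columns to adjust their sizes. We ask how much the removal of columns can improve recovery. For incidence matrices of flats of consecutive dimensions over $\mathbb F_q$, we answer this up to logarithmic factors. Such a matrix has coherence about $q^{-t}$ for an integer $t$, and spark $O(q^{t(t+1)/2})$. For large $q$, once any fixed fraction of its columns is deleted at random, $\ell_1$-minimization recovers all signals of sparsity $\Omega(q^{t(t+2)}/\log^4 q)$. No deletion that keeps a fixed fraction of the columns gives spark above $4q^{t(t+2)}$. For points and lines, the threshold is thus the cube of the inverse coherence. For matrices made from at least $q^{1/2}\,\mathrm{polylog}\,q$ parallel bundles of the plane, the same deletion gives sparsity $\Omega(m/\log^2 q)$, where $m$ is the number of rows, and the exponent $1/2$ is best possible.

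## I. Introduction

In compressed sensing, a signal $x\in\mathbb R^n$ with at most $k$ nonzero entries is reconstructed from $y=Hx$, where $H$ has $m<n$ rows. We study the for-all setting, in which one matrix must work for every such signal.

Two criteria are used. The *spark* of $H$ is the least support size of a nonzero null vector, and recovery by any method requires $\mathrm{spark}(H)>2k$ [2]. We say that $H$ has the *nullspace property (NSP) of order $k$* if
$$\|w_S\|_1\le\tfrac14\|w\|_1\qquad\text{whenever } Hw=0 \text{ and } |S|\le k.\tag{1}$$
This gives $\mathrm{spark}(H)\ge4k$. It also ensures that $\ell_1$-minimization recovers every $k$-sparse signal. For an arbitrary signal, its $\ell_1$ error is at most four times that of the best $k$-sparse approximation [3, Th. 4.12].

Xia, Liu, Jiang and Zheng [1] proposed two classes of binary matrices. Class I consists of incidence matrices of flats. Class II is obtained from parallel bundles in Euclidean geometry. The guarantees based on the coherence $\mu(H)$ give $\ell_1$ recovery up to sparsity of order $1/\mu(H)$ [1], [4], [5]. Better analysis cannot help much, because these matrices have very sparse null vectors, coming from quadrics [6], [7] and from pairs of parallel lines.

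Larger sparsity can be reached by assuming that the support of the signal is wholly or partly random [8]–[10]. It can also be reached with other matrices, such as explicit restricted isometries [11], [12] and lossless expanders [13], [14]. Here we keep both the finite geometry matrices and the for-all requirement.

It is observed in [1] that dropping a few columns does not harm the usual guarantees. We ask how much it can *help*. Let $H_\eta$ be obtained by deleting each column of $H$ independently with probability $\eta\in(0,1)$. The deletion is made once, before any signal is chosen. There are two contributions.

- *The threshold for class-I matrices.* For flats of consecutive dimensions, $H_\eta$ has the NSP of order $q^{t(t+2)}$ up to logarithms, which is about $\mu(H)^{-(t+2)}$ (Theorem 2). Every choice of columns obeys a matching upper bound (Proposition 1). In the three-dimensional geometries simulated in [1], the recoverable sparsity rises from $\Theta(m^{1/3})$ to $\Omega(m/\log^4m)$.
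- *Nearly optimal class-II matrices.* With slightly more than $\sqrt q$ parallel bundles, chosen arbitrarily, $H_\eta$ has the NSP of order $\Omega(m/\log^2q)$ (Theorem 3). This can fail with $q^{1/2-\varepsilon}$ bundles (Proposition 2).

The closest earlier work differs from ours as follows.

- Guédon, Mendelson, Pajor and Tomczak-Jaegermann [15] discard a random part of a bounded orthonormal system to make the $L_1$ and $L_2$ norms nearly equivalent on the span of the rest; see also [16]. Their hypothesis is a uniform bound, analogous to coherence. Coherence alone cannot give more than order $\mu(H)^{-2}$ in our problem (Remark 2).
- Lund and Potukuchi [17] show that about $\sqrt q\log q$ random bundles give expansion for sets of size of order $q$. Without deleting columns, no choice of bundles gives spark above $2q$.
- Counting bad configurations and destroying them by random sampling is the strategy of Alon and Rödl [18] in Ramsey theory. Our count combines Maurey's empirical method [19] with the orthogonal checks of majority-logic decoding [20].

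The main new ingredient is geometric. Each column of a class-I matrix lies in two dual families of checks, and Lemma 4 shows that a sparse vector can overload both families at only a few columns.

Section II describes the matrices and proves the upper bounds. Section III proves the lower bounds. Section IV gives examples, and Section V concludes.

## II. Finite Geometry Matrices and Their Checks

Write $[a]=(q^a-1)/(q-1)$, and let $\binom ab_q$ be the Gaussian binomial coefficient. Let $W(t,v)$ be the inclusion matrix whose rows are the $t$-subspaces $T$ of $\mathbb F_q^v$ and whose columns are the $(t+1)$-subspaces $X$.

### A. Class-I Matrices

A class-I matrix is the incidence matrix between the $\mu_1$-flats and the $\mu_2$-flats of $PG(r,q)$ or $EG(r,q)$, with the more numerous flats as columns. It has *type I* if the columns are the smaller flats, and *type II* otherwise. Throughout we assume
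$$\mu_2=\mu_1+1<r,\qquad r\ne2\mu_2,\tag{2}$$
and put
$$t=\min\{\mu_2,\ r-\mu_2\},\qquad Q=q^{t(t+2)}.$$
The first condition says that two columns share at most one row. The second excludes matrices that are square or almost square. Type II occurs exactly when $r>2\mu_2$.

Let $v=r+1$, so that $v\ge2t+2$. There are three cases.

- A projective matrix equals $W(t,v)$. For type I, this follows by passing to the dual space.
- A Euclidean type-I matrix comes from the projective one by removing the columns at infinity and the resulting zero rows.
- A Euclidean type-II matrix comes from the projective one by removing the rows and columns at infinity.

In each case $H$ is a submatrix of $W(t,v)$ containing at least half of its columns, and $\mu(H)=\Theta(q^{-t})$.

Give opposite signs to the two families of maximal totally singular subspaces of a hyperbolic quadric in $\mathbb F_q^{2t+2}$. The result is a well-known null vector [6], [7]. None of these subspaces lies in a non-tangent hyperplane or contains a point off the quadric, so the vector also fits in both Euclidean cases. Hence
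$$\mathrm{spark}(H)\le\prod_{i=0}^t(1+q^i)=O\big(q^{t(t+1)/2}\big).\tag{3}$$

**Proposition 1.** *Let $H$ be a class-I matrix satisfying (2). Any submatrix that keeps at least a fraction $2/q$ of its columns has spark at most $4Q$.*

*Proof.* At least a fraction $1/q$ of the columns of $W(t,v)$ is kept. By averaging, some $(2t+2)$-subspace contains at least
$$\frac1q\binom{2t+2}{t+1}_q=\frac{[t+2]}{q[t+1]}\binom{2t+2}{t}_q>\binom{2t+2}{t}_q$$
kept columns. These columns are supported on $\binom{2t+2}{t}_q$ rows. So the spark is at most $\binom{2t+2}{t}_q+1\le4Q$. ∎

### B. Checks from Flats of Codimension $t$

For a subspace or flat $U$, let $u_U$ be the indicator vector of the columns contained in $U$.

**Lemma 1.** *Let $0\le t<v$. If $U$ has codimension $t$ in $\mathbb F_q^v$, then $u_U$ lies in the row space of $W(t,v)$.*

*Proof.* Let $F$ have dimension $i\le t$. The sum of the rows $T\supseteq F$ is $[t+1-i]$ times the indicator of $\{X:X\supseteq F\}$. Summing over the $i$-subspaces $F$ of $U$ shows that $X\mapsto\binom{j}{i}_q$ is in the row space, where $j=\dim(X\cap U)$. This is a polynomial of degree exactly $i$ in $q^j$. Since $j\in\{1,\dots,t+1\}$, these $t+1$ polynomials span all functions of $j$. One such function is $u_U$. ∎

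**Lemma 2.** *Let $H$ be a Euclidean type-II matrix satisfying (2). If $U$ and $U'$ are parallel flats of codimension $t$, then $u_U-u_{U'}$ lies in the row space of $H$.*

*Proof.* Let $Hw=0$, and let $U_0\subset\mathbb F_q^r$ be the direction of $U$. Fix a nontrivial additive character $\chi$ and a nonzero linear functional $\varphi$ vanishing on $U_0$. For each $t$-subspace $X_0\subseteq\ker\varphi$, put
$$w_\varphi(X_0)=\sum_{X\parallel X_0}w_X\,\chi(\varphi(X)).$$

Fix a $(t-1)$-subspace $T_0\subset\ker\varphi$. Multiply each equation $\sum_{X\supset T}w_X=0$ by $\chi(\varphi(T))$, and sum over $T\parallel T_0$. A flat $X$ on which $\varphi$ is not constant contributes zero. We obtain
$$q\sum_{T_0\subset X_0\subseteq\ker\varphi}w_\varphi(X_0)=0.$$
Thus $w_\varphi$ is a complex null vector of $W(t-1,r-1)$ on $\ker\varphi$.

The subspace $U_0$ has codimension $t-1$ in $\ker\varphi$, so Lemma 1 gives
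$$0=\sum_{X_0\subseteq U_0}w_\varphi(X_0)=\sum_{U''\parallel U_0}\chi(\varphi(U''))\,\langle u_{U''},w\rangle .$$
All nontrivial Fourier coefficients of $U''\mapsto\langle u_{U''},w\rangle$ on $\mathbb F_q^r/U_0$ therefore vanish, and this function is constant. Hence $u_U-u_{U'}$ is orthogonal to the null space. ∎

### C. Class-II Matrices

Let $1<\gamma\le\rho\le q$, and choose $\gamma$ slopes and $\rho$ vertical lines in $\mathbb F_q^2$. The matrix $H(\gamma,\rho,q)$ of [1] is the incidence matrix between the $m=\gamma q$ lines with these slopes and the $n=\rho q$ points on these vertical lines. Its coherence is $1/\gamma$. The difference of two vertical lines is a null vector, so its spark is at most $2q$.

**Proposition 2.** *Let $q=2^e$ and $\gamma=2^a$, where $a\ge1$ and $2a+1\le e$. For a suitable choice of slopes, any submatrix that keeps at least half of the columns of $H(\gamma,q,q)$ has spark at most $2\gamma^3+1$.*

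*Proof.* Write $\mathbb F_q=\mathbb F_2(\alpha)$, and let $P_i$ be the $\mathbb F_2$-span of $1,\alpha,\dots,\alpha^{i-1}$. Take the slopes in $P_a$. Each coset of $P_{a+2}\times P_{2a+1}$ has $8\gamma^3$ points. Since $P_aP_{a+2}\subseteq P_{2a+1}$, it meets only $2\gamma^2$ lines of each chosen slope. Some coset keeps at least $4\gamma^3$ columns, and they are supported on $2\gamma^3$ rows. ∎

## III. Nullspace Analysis after Column Deletion

Put $\Lambda=\ln(2n)$. The letters $c$ and $C$ denote positive absolute constants.

We use two standard inequalities. For a sum $Z$ of independent $[0,1]$-valued variables, the Chernoff bounds are
$$\Pr(Z\ge2a)\le e^{-a/3}\quad(a\ge\mathbb EZ),\qquad \Pr(Z\le\tfrac12\mathbb EZ)\le e^{-\mathbb EZ/8}.\tag{4}$$
For the mean $\bar Y$ of $s$ independent copies of a centered variable with $|Y|\le B$ and variance at most $\sigma^2$, Bernstein's inequality is
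$$\Pr(|\bar Y|\ge a)\le2\exp\Big(-\frac{sa^2}{2\sigma^2+2Ba/3}\Big).\tag{5}$$

### A. A Criterion for General Matrices

**Definition 1.** A *check* of $H$ is a vector $h\in[-1,1]^n$ in its row space. A *$\gamma$-fan* at column $i$ is a nonempty finite set of checks such that

- $h_i=1$ for every check $h$ in the fan, and
- for each $i'\ne i$, the average of $|h_{i'}|$ over the fan is at most $1/\gamma$.

A *$\gamma$-system* assigns one or more $\gamma$-fans to every column and uses at most $2n$ checks in total.

Averaging $\langle h,w\rangle=0$ over a fan shows that
$$\|w\|_\infty\le\|w\|_1/\gamma\qquad\text{whenever }Hw=0.\tag{6}$$

**Definition 2.** Fix a $\gamma$-system, a probability vector $p$ on the columns, and $K>0$. The *load* of a check is $p(h)=\sum_ip_i|h_i|$. The check is *heavy* if $p(h)>\gamma/K$. A column is *crowded* if, in each of its fans, more than half of the checks are heavy. The set of crowded columns is denoted by $\mathcal E(p,K)$.

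Away from the crowded columns, a null vector has a short approximate description.

**Lemma 3.** *Fix a $\gamma$-system. Let $s\ge1$ be an integer, and let $\lambda,K>0$ satisfy*
$$s\lambda\le1,\qquad s\lambda^2K\ge140\Lambda,\qquad s\gamma\ge4\Lambda K.$$
*There is a set $\mathcal N\subset\mathbb R^n$ with $|\mathcal N|\le e^{2s\Lambda}$ and the following property. For every null vector $w$ with $\|w\|_1=1$, some $z\in\mathcal N$ satisfies $|z_i-w_i|<\lambda/2$ for all $i\notin\mathcal E(|w|,K)$.*

*Proof.* Put $\tau=\gamma/K$. A *description* consists of $s$ columns $a_1,\dots,a_s$ and $s$ signed columns $(b_1,\sigma_1),\dots,(b_s,\sigma_s)$, where $\sigma_l=\pm1$. There are $n^s(2n)^s\le e^{2s\Lambda}$ descriptions.

Each description determines a vector $z$. Call a check *usable* if $\frac1s\sum_l|h_{a_l}|\le2\tau$. For a column $i$, take the first fan at $i$, in a fixed order, in which at least half of the checks are usable. Let $g^{(i)}$ be the average of its usable checks, with the $i$th entry replaced by zero. Set
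$$z_i=-\frac1s\sum_{l=1}^s\sigma_l\,g^{(i)}_{b_l}.$$
If no such fan exists, set $z_i=0$. Let $\mathcal N$ consist of all these vectors.

Now fix $w$, and draw the $a_l$ independently from $p=|w|$. By (4), a check of load at most $\tau$ is unusable with probability at most $e^{-s\tau/3}$. A check of load above $4\tau$ is usable with probability at most $e^{-s\tau/2}$. There are at most $2n$ checks and $s\tau\ge4\Lambda$, so we can fix the $a_l$ so that none of these events occurs.

For every uncrowded column $i$, the vector $g=g^{(i)}$ is then defined, and
$$\langle g,w\rangle=-w_i,\qquad\|g\|_\infty\le\frac2\gamma,\qquad\sum_bp_bg_b^2\le\frac2\gamma\cdot4\tau=\frac8K.$$
Draw the $b_l$ independently from $p$, and put $\sigma_l=\operatorname{sgn}w_{b_l}$. Then $\mathbb Ez_i=w_i$. Apply (5) with $B=4/\gamma$ and variance bound $8/K$. Since $\lambda\le1/s\le\gamma/K$, this gives
$$\Pr(|z_i-w_i|\ge\lambda/2)\le2e^{-s\lambda^2K/70}\le2e^{-2\Lambda}.$$
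A union bound over $i$ shows that a suitable description exists. ∎

**Theorem 1.** *Suppose $H$ has a $\gamma$-system such that*
$$|\mathcal E(p,K)|\le K\Big(\delta+\frac K{K_1}\Big)\qquad\text{for all }p\text{ and all }0<K\le K_0,\tag{7}$$
*where $K_1=\infty$ is allowed. Let $1\le k\le n$ be an integer, and assume*
$$\gamma\ge\frac{\Lambda^6}{c\eta^2},\qquad\delta\le\frac{c\eta^2}{\Lambda^4},\qquad k\le c\min\Big\{\frac{\eta K_0}{\Lambda^2},\ \frac{\eta^3K_1}{\Lambda^4}\Big\}\tag{8}$$
*for a sufficiently small $c$. Then $H_\eta$ has the NSP of order $k$ with probability at least $1-1/n$.*

*Proof.* Let $D$ be the set of deleted columns. The null vectors of $H_\eta$ correspond to the null vectors of $H$ that vanish on $D$. For $1\le j\le k$, put
$$\kappa_j=24\min\{(k/j)^{1/4},\Lambda\},\qquad\lambda_j=\frac1{j\kappa_j}.$$
Since $\sum_{j\le k}j^{-3/4}\le4k^{1/4}$ and $\sum_{j\le k}j^{-1}\le2\Lambda$, we have $\sum_j\lambda_j\le1/4$.

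Let $B_j$ be the event that some null vector $w$ with $\|w\|_1=1$ vanishes on $D$ and has at least $j$ entries of modulus at least $\lambda_j$. If no $B_j$ occurs, then (1) holds. It therefore suffices to prove $\Pr(B_j)\le e^{-2\Lambda}$.

If $j<\gamma/(24\Lambda)$, then $\lambda_j>1/\gamma$, and $B_j$ is impossible by (6). Otherwise, (8) gives $\eta j\ge64\Lambda$. Set
$$s=\Big\lfloor\frac{\eta j}{64\Lambda}\Big\rfloor\ge\frac{\eta j}{128\Lambda},\qquad K=\frac{140\Lambda}{s\lambda_j^2}\le\frac{C\Lambda^2j\kappa_j^2}{\eta}.$$
We have $j\kappa_j^2\le Ck$, $j\kappa_j^4\le Ck$ and $\kappa_j\le24\Lambda$. With (8), these give
$$K\le\frac{C\Lambda^2k}\eta\le K_0,\qquad\frac{4\Lambda K}s\le\frac{C\Lambda^6}{\eta^2}\le\gamma,$$
$$K\delta\le\frac{C\Lambda^4j\delta}\eta\le\frac{\eta j}8,\qquad\frac{K^2}{K_1}\le\frac{C\Lambda^4jk}{\eta^2K_1}\le\frac{\eta j}8.$$
Also $s\lambda_j\le1$. Thus Lemma 3 applies with $\lambda=\lambda_j$, and by (7) at most $\eta j/4$ columns are crowded. The set $\mathcal N$ does not depend on $D$.

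For $z\in\mathcal N$, let $J_z=\{i:|z_i|>\lambda_j/2\}$. Suppose $w$ witnesses $B_j$, and let $z$ approximate it as in Lemma 3. Then $J_z$ contains every uncrowded column with $|w_i|\ge\lambda_j$, and it contains no uncrowded column of $D$. Hence
$$|J_z|\ge j/2,\qquad|J_z\cap D|\le\eta j/4\le\eta|J_z|/2.$$
For a fixed $z$, this has probability at most $e^{-\eta j/16}$ by (4). Therefore
$$\Pr(B_j)\le e^{2s\Lambda-\eta j/16}\le e^{-\eta j/32}\le e^{-2\Lambda}.\qquad∎$$

### B. The Threshold for Class-I Matrices

The next lemma supplies (7). Its second step is related to the shadow bound for subspaces of Chowdhury and Patkós [21].

**Lemma 4.** *Let $t\ge1$, $v\ge2t+2$ and $q\ge4^{t+6}$. Let $\mathcal T$ be a set of at most $L$ subspaces of dimension $t$ in $\mathbb F_q^v$. Let $\mathcal U$ contain at most a fraction $\beta_0\le2^{-t-6}$ of the subspaces of codimension $t$. Let $\mathcal E$ be a set of $(t+1)$-subspaces such that, for each $X\in\mathcal E$,*

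- *at least a third of the hyperplanes of $X$ belong to $\mathcal T$, and*
- *at least half of the subspaces of codimension $t$ containing $X$ belong to $\mathcal U$.*

*Then $|\mathcal E|\le2^{t+8}L\max\{q^{-1/2},\beta_0\}$.*

*Proof.* Assume $\mathcal E\ne\emptyset$, and put $\varepsilon=\min\{1,|\mathcal E|/(6L)\}$. For a subspace $F$ of dimension at most $t+1$, let $\beta(F)$ be the probability that a uniformly random $U\supseteq F$ of codimension $t$ belongs to $\mathcal U$. We have $\beta\ge1/2$ on $\mathcal E$ and $\beta(\{0\})\le\beta_0$. We carry the first bound down to the zero subspace, one dimension at a time.

*Step 1: one descent.* Let $\dim F\le t$. Suppose $F$ is a hyperplane of $d\ge1$ distinct subspaces $F_1,\dots,F_d$, each with $\beta(F_a)\ge b$. We claim that
$$\beta(F)\ge\min\Big\{\frac b2,\ \frac{b^2d}{8q^t}\Big\}.\tag{9}$$
Put $e=v-\dim F\ge t+2$. A random $U\supseteq F$ contains $F_a$ with probability
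$$\pi_e=\frac{q^{e-t}-1}{q^e-1}\ge\frac1{2q^t}.$$
Given this, it contains another specified $F_{a'}$ with probability $\pi_{e-1}\le\pi_e$. So the number $Z$ of the $F_a$ inside $U$ has mean $\nu=d\pi_e$ and variance at most $\nu$. By the Cauchy–Schwarz inequality,
$$b\nu\le\mathbb E[Z\,1_{U\in\mathcal U}]\le\nu\beta(F)+\sqrt{\nu\beta(F)}.$$
If $\beta(F)<b/2$, this gives $\beta(F)\ge b^2\nu/4$. That proves (9).

*Step 2: a chain of families.* Define
$$\theta_i=4^{i-t}/6,\qquad d_t=\varepsilon q^t,\qquad d_{i-1}=\theta_{i-1}q\,d_i.$$
Note that $\theta_iq\ge2$ for all $i\ge0$. We construct nonempty families $\mathcal F_i$ of $i$-subspaces, with $\mathcal F_{t+1}\subseteq\mathcal E$, such that for $0\le i\le t$:

(a) each member of $\mathcal F_{i+1}$ has at least a fraction $\theta_i$ of its hyperplanes in $\mathcal F_i$;

(b) each member of $\mathcal F_i$ lies in at least $d_i$ members of $\mathcal F_{i+1}$.

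Put $N=[t+1]$. The inclusion graph between $\mathcal E$ and $\mathcal T$ has at least $N|\mathcal E|/3$ edges. Repeatedly remove members of $\mathcal E$ of degree below $N/6$ and members of $\mathcal T$ of degree below $N|\mathcal E|/(6L)$. Fewer than $N|\mathcal E|/3$ edges are lost. The remaining families are therefore nonempty, and we take them as $\mathcal F_{t+1}$ and $\mathcal F_t$.

Suppose (a) and (b) hold for some $i\ge1$. Let $\mathcal F_{i-1}$ consist of the $(i-1)$-subspaces lying in at least $d_{i-1}$ members of $\mathcal F_i$. Then (b) holds for $i-1$.

To prove (a) for $i-1$, fix $F\in\mathcal F_i$, lying in exactly $d\ge d_i$ members of $\mathcal F_{i+1}$. For a hyperplane $Y$ of $F$, let $z(Y)$ count the $F'\in\mathcal F_i$ with $F'\cap F=Y$ and $F+F'\in\mathcal F_{i+1}$. Then $z(Y)\le qd$, while
$$\sum_Yz(Y)\ge d\big(\theta_i[i+1]-1\big)\ge\tfrac12\theta_i\,qd\,[i].$$
Thus the $[i]$ numbers $z(Y)/(qd)$ lie in $[0,1]$ and have mean at least $\theta_i/2$. At least a fraction $\theta_i/4=\theta_{i-1}$ of them are at least $\theta_{i-1}$. The corresponding $Y$ belong to $\mathcal F_{i-1}$. This proves (a), and also shows that $\mathcal F_{i-1}$ is nonempty.

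*Step 3: conclusion.* Suppose $\varepsilon\ge2^{t+5}q^{-1/2}$, and put $b_i=2^{i-t-5}\varepsilon$. We show that $\beta\ge b_i$ on $\mathcal F_i$ for $0\le i\le t$.

For $i=t$, apply (9) with $b=1/2$. For $i<t$, we have $d_i\ge d_{t-1}=\varepsilon q^{t+1}/24$, and so
$$\frac{b_{i+1}d_i}{8q^t}\ge\frac{2^{-t-4}\varepsilon^2q}{192}\ge\frac12.$$
By (9) and induction, $\beta\ge b_{i+1}/2=b_i$ on $\mathcal F_i$. Since $\mathcal F_0$ consists of the zero subspace, $\beta_0\ge2^{-t-5}\varepsilon$.

In all cases, then, $\varepsilon\le2^{t+5}\max\{q^{-1/2},\beta_0\}<1$. Hence $|\mathcal E|=6L\varepsilon$, and the lemma follows. ∎

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $H$ be a class-I matrix satisfying (2), of either type and in either geometry. Suppose $q\ge C\,4^t\Lambda^8/\eta^4$. Then, with probability at least $1-1/n$, the matrix $H_\eta$ has the NSP of every order*
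$$k\le\frac{c\,\eta^3}{2^t\Lambda^4}\;q^{t(t+2)}.\tag{10}$$

*Proof.* First let $H$ be projective, or Euclidean of type II. We give each column $X$ two fans, with $\gamma=q^t/3$.

The *lower fan* consists of the rows $T\subset X$. There are at least $q^t$ of them, and any other column lies in at most one.

The *upper fan* consists of a check $h^U$ for each $U\supseteq X$ of codimension $t$. In the projective case, take $h^U=u_U$. In the Euclidean case, take
$$h^U=u_U-\frac1{q^t-1}\sum_{U'\parallel U,\ U'\ne U}u_{U'}.$$
These are checks by Lemmas 1 and 2. A random $U\supseteq X$ contains a given $X'\ne X$ with probability at most $q^{-t}$. So the average of $|h^U_{X'}|$ is at most $q^{-t}+(q^t-1)^{-1}\le1/\gamma$. There are at most $n$ checks of each kind, so we have a $\gamma$-system.

Fix $p$ and $K$, and regard all flats as subspaces of $\mathbb F_q^v$. The loads of the rows sum to at most $[t+1]\le2q^t$. Hence at most $6K$ rows are heavy.

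A uniformly random subspace $U$ of codimension $t$ contains a given column with probability at most $q^{-t(t+1)}$. The average load of $h^U$ is therefore at most $2q^{-t(t+1)}$, where subspaces at infinity are given load zero. By Markov's inequality, the fraction of heavy $U$ is at most
$$2q^{-t(t+1)}K/\gamma=6K/Q.$$

A lower fan omits at most one hyperplane of $X$. A crowded column thus has at least a third of its hyperplanes heavy. For $K\le2^{-t-9}Q$, Lemma 4 with $L=6K$ and $\beta_0=6K/Q$ gives
$$|\mathcal E(p,K)|\le K\big(2^{t+11}q^{-1/2}+2^{t+14}K/Q\big).$$
This is (7) with
$$\delta=2^{t+11}q^{-1/2},\qquad K_0=2^{-t-9}Q,\qquad K_1=2^{-t-14}Q.$$
The assumption on $q$ and (10) imply (8), so Theorem 1 applies.

Finally, a Euclidean type-I matrix is, up to zero rows, a set of at least half of the columns of a projective one. Property (1) passes to subsets of columns, and $\Lambda$ changes by a factor of at most two. This gives the remaining case. ∎

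**Remark 1.** The rows of $H$ alone would not suffice for this argument. In $PG(3,q)$, let $p$ be uniform on the lines of one plane and let $K=2q^2$. Every point of that plane is heavy, so about $K/2$ lines have entirely heavy lower fans. Their upper fans can still be used, because any other plane contains only one line of the support.

### C. The Threshold for Class-II Matrices

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $H=H(\gamma,\rho,q)$, with any choice of slopes and vertical lines, and suppose $\gamma\ge C\sqrt q\,\Lambda^3/\eta$. Then, with probability at least $1-1/n$, the matrix $H_\eta$ has the NSP of every order $k\le c\,\eta\,m/\Lambda^2$.*

*Proof.* The $\gamma$ rows through a point form a $\gamma$-fan. The loads of all rows sum to $\gamma$, so at most $K$ rows are heavy.

We bound the crowded points by the usual second-moment argument for incidences (cf. [22]). Let $Z$ count the heavy lines through a uniformly random point of $\mathbb F_q^2$. Nonparallel lines give independent events, and parallel lines give disjoint events. So $Z$ has mean and variance at most $K/q$. If $K\le m/4$, Chebyshev's inequality gives
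$$|\mathcal E(p,K)|\le q^2\Pr(Z>\gamma/2)\le16qK/\gamma^2.$$
This is (7) with $\delta=16q/\gamma^2$, $K_0=m/4$ and $K_1=\infty$. Since $\gamma\le q$, we also have $\gamma\ge\gamma^2/q\ge C^2\Lambda^6/\eta^2$. Theorem 1 now applies. ∎

**Remark 2.** No guarantee that depends only on coherence can imply Theorem 2 or Theorem 3. For even $q\ge4$, the matrix $H(q/2,q,q)$ has $2\mu(H)^{-2}$ rows and twice as many columns. If fewer than half of its columns are deleted, its spark is at most $2\mu(H)^{-2}+1$.

**Remark 3.** For $\gamma=q^{1/2-\varepsilon}$, the bound of Proposition 2 is $2mq^{-2\varepsilon}+1$. The exponent $1/2$ in Theorem 3 therefore cannot be lowered.

Table I collects the results.

**Table I.** Orders of magnitude for fixed $r$ and $\eta$, as $q\to\infty$.

| Matrix | $1/\mu(H)$ | Spark of $H$ | Sparsity recovered by $H_\eta$ | Upper limit after deletion |
|---|---|---|---|---|
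| Class I, under (2) | $\Theta(q^t)$ | $O(q^{t(t+1)/2})$ | $\Omega(q^{t(t+2)}/\log^4q)$ | $O(q^{t(t+2)})$ |
| Class II, $\gamma\gg\sqrt q\log^3q$ | $\gamma$ | $\le2q$ | $\Omega(m/\log^2q)$ | $O(m)$, if more than $m$ columns remain |

## IV. Examples

Take $\eta=0.01$ and let $q$ be large. The guarantees below hold with probability tending to one.

**Example 1.** The class-I matrices simulated in [1] are the point–line matrices of $PG(3,q)$ and $EG(3,q)$ and the plane–line matrix of $EG(3,q)$. Each has $t=1$, $m\sim q^3$ and $n\sim q^4$. By (3), each fails on some signal of sparsity $q+1$. After about 1% of the columns are deleted, each recovers all signals of sparsity $\Omega(q^3/\log^4q)$.

**Example 2.** For points and lines in any fixed dimension $r\ge3$, we still have $t=1$. The threshold after deletion is $q^{3+o(1)}$, although there are about $q^r$ rows. Deleting 99% of the columns gives the same exponent.

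**Example 3.** The line–plane matrix of $PG(5,q)$ has $t=2$, $m\sim q^8$ and $n\sim q^9$. Deletion raises its recoverable sparsity from $O(q^3)$ to $\Omega(q^8/\log^4q)$. In general, $m=\Theta(q^{t(r+1-t)})$, so the threshold is $m^{1-o(1)}$ exactly when $r=2t+1$.

## V. Conclusions and Discussions

The sparse null vectors of finite geometry matrices can be destroyed by deleting a small random set of columns. For flats of consecutive dimensions, the obstruction that survives every deletion is a dimension count inside a $(2t+1)$-flat. Theorem 2 shows that this count determines both the $\ell_0$ and the $\ell_1$ threshold, up to logarithmic factors.

The results have some limits. The deleted set is random, and we give no efficient way to certify it. The constants are too large to say anything about the small fields simulated in [1], and measurement noise is not treated.

It remains open to find an explicit set of columns to delete, to close the logarithmic gap, and to determine the threshold when $\mu_2>\mu_1+1$.
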